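# TURNPIKE THEOREMS FOR CONVEX PROBLEMS WITHOUT SUPPORTING PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted control problems for differential inclusions in $\mathbb R^n$ with a compact convex graph and a concave utility that is strongly concave in the state. No Slater condition, Lagrange multiplier or storage function is assumed. Let $v(\delta)$ be the gain in the static problem when $\dot x=0$ is relaxed to $\|\dot x\|\le\delta$; a supporting price exists exactly when $v(\delta)=O(\delta)$. If every state can be steered to the optimal stationary point in bounded time, we prove the turnpike property for all interior initial states as soon as $v(\delta)\log^2\delta\to0$. This covers all semialgebraic problems of this kind, including some that have no storage function. For an arbitrary initial state from which the stationary value is attainable up to a bounded loss, the condition $\int_0^1v(\delta)^{3/2}\delta^{-2}d\delta<\infty$ suffices. Examples in $\mathbb R^6$ show that neither condition can be replaced by a weaker upper bound on $v$.

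*Mathematics Subject Classification.* 49J21, 49N15, 91B62.

*Key words and phrases.* Turnpike property; convex problem; differential inclusion; constraint qualification; dissipativity; Hankel matrix.

## 1. Introduction

We consider the problem

$$\dot x\in a(x),\qquad x(0)=x^0,\tag{1}$$

$$\text{Maximize}:\quad J_T(x(\cdot))=\int_0^Tu(x(t),\dot x(t))\,dt.\tag{2}$$

The graph $G=\{(x,y):y\in a(x)\}\subset\mathbb R^n\times\mathbb R^n$ is compact and convex. The domain $\Omega$ of $a$ acts as a state constraint. The utility $u:G\to\mathbb R$ is bounded, upper semicontinuous and concave. Linear control systems with a continuous convex cost and compact convex constraints on state and control can be written in this form.

Let $x^*$ be the best stationary point and $u^*$ its utility. The turnpike property, named in [4], says that optimal trajectories spend only a bounded time away from $x^*$, however large $T$ is. Its classical proof [6, 12, 2] starts from a *supporting price*, that is, a vector $p$ with

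$$u(x,y)+py\le u^*\qquad\text{for all }(x,y)\in G.\tag{3}$$

Strict concavity makes (3) strict away from $x^*$, and one integrates along the trajectory.

The other main approaches use a similar object. Hamiltonian methods [14, 18] start from a stationary costate. Dissipativity methods [7, 3, 5] replace $px$ by a storage function, and for locally controllable discrete-time systems such a function is also necessary for the turnpike property of nearly optimal trajectories [8]. Mamedov's condition for nonconvex problems [10] is different, but it too yields the bound $J_T\le u^*T+C$. Li and Guglielmi [9] allow $x^*$ on the boundary of the constraints, assuming the Karush–Kuhn–Tucker conditions. Sun and Yuan [17] remove controllability, in problems without constraints.

Our starting point is Mammadov's paper [11], whose aim is a turnpike theorem for convex problems free of such extra hypotheses. One of them remains there: the Slater condition that $0\in\operatorname{int}a(\tilde x)$ for some $\tilde x$. That paper removes it when $a$ is strictly convex. For strictly concave $u$ it shows that the bound $J_T\le u^*T+C$ can fail without it, and it leaves undecided whether the turnpike property survives. The condition fails whenever some stock can only decrease, as an exhaustible resource does.

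We determine how much of a constraint qualification is needed. The answer is expressed through

$$v(\delta)=\max\{u(x,y):(x,y)\in G,\ \|y\|\le\delta\}-u^*.\tag{4}$$

A price exists if and only if $v(\delta)=O(\delta)$. For a utility that is strongly concave in the state we obtain the following.

- If $x^*$ is reachable from every state in bounded time and $x^0$ is interior to $\Omega$, then $v(\delta)=o(1/\log^2\delta)$ implies the turnpike property (Theorem 3.1). This is the main result. It applies to problems in which $\max J_T-u^*T$ grows like a power of $T$.
- If we only know that $\max J_T\ge u^*T-b$, then $\int_0^1v^{3/2}\delta^{-2}d\delta<\infty$ implies it (Theorem 3.2).
- Every upper bound on $v$ that violates one of these conditions admits a counterexample to the corresponding statement (Theorem 3.3).

For subanalytic data the logarithmic condition is automatic. So, under the above reachability hypothesis, the Slater condition can be deleted from the turnpike assertions of [11] for such data (Theorem 3.5).

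The proof of Theorem 3.1 compares an optimal trajectory with its own time translates. This is related to difference quotients and to regularity via duality in the calculus of variations [15]. Dyadic averaging of the resulting estimates leads to a harmonic series, which just fails to converge. The missing ingredient is that the accumulated value losses of the translates form an almost Hankel matrix of rank at most $n+2$. The link between Hankel rank and dyadic smoothness is classical [13]; we prove the elementary form of it that we need.

## 2. Definitions and Main Assumptions

We write $xy$ for the scalar product, $\|\cdot\|$ for the Euclidean norm, $D=\operatorname{diam}\Omega$ and $U=\sup|u|$.

An *arc* is an absolutely continuous function on an interval with $(x(t),\dot x(t))\in G$ almost everywhere. Its *value* $J(x(\cdot))$ is the integral of $u(x,\dot x)$. The arcs on $[0,T]$ form a compact convex set in the uniform topology, on which $J$ is concave and upper semicontinuous. Let $V_T(x)$ be the largest value of such an arc starting at $x$. The function $V_T$ is concave. Put $\bar V_T=\sup_\Omega V_T$ and $J_T^*=V_T(x^0)$. A *trajectory* is an arc on $[0,T]$ starting at $x^0$. It is *$\xi$-optimal* if its value is at least $J_T^*-\xi$.

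The set $M=\{x:0\in a(x)\}$ of stationary points is assumed nonempty. We put $u^*=\max_{x\in M}u(x,0)$ and let $x^*$ be a maximizer.

**Definition 2.1.** The *turnpike property* holds if for all $\xi\ge0$ and $\varepsilon>0$ there is $K<\infty$ such that
$$\operatorname{meas}\{t\in[0,T]:\|x(t)-x^*\|\ge\varepsilon\}\le K$$
for all $T>0$ and all $\xi$-optimal trajectories.

The function $v$ in (4) is bounded, nondecreasing, concave and continuous, and $v(0)=0$. By the minimax theorem [16],

$$u(x,y)\le\alpha+\lambda\|y\|\ \text{ on }G\quad\Longrightarrow\quad u(x,y)+py\le\alpha\ \text{ on }G\ \text{ for some }\|p\|\le\lambda.\tag{5}$$

In particular, (3) has a solution if and only if $v(\delta)=O(\delta)$.

**Assumption B.** There are $\kappa>0$ and $q\ge2$ such that, for all $(x,y),(x',y')\in G$,
$$u\Big(\frac{x+x'}2,\frac{y+y'}2\Big)\ge\frac{u(x,y)+u(x',y')}2+\kappa\|x-x'\|^q.$$

The case $q=2$ is strong concavity in the state. Assumption B makes $x^*$ unique.

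**Assumption R.** For some $\tau<\infty$, one of the following holds.

- **R1:** Every point of $\Omega$ can be steered to $x^*$ in time $\tau$, and $x^0$ is in the relative interior $\operatorname{ri}\Omega$.
- **R2:** Every point of $\Omega$ can be steered to $x^*$ in time $\tau$, and $\Omega$ is a polytope.
- **R3:** $x^0$ can be steered to $x^*$, and $x^*$ to $x^0$, in time $\tau$.

None of these requires local controllability at $x^*$.

### 2.1. The theorems of [11]

In [11], $u=u(x)$ and $a$ are continuous, and the following assumptions are used.

- **A1:** For some $b$, $J_T^*\ge u^*T-b$ for all $T>0$.
- **A2:** For distinct $x_1,x_2\in\Omega$ and $\alpha\in(0,1)$, with $x=\alpha x_1+(1-\alpha)x_2$, either $u(x)>\alpha u(x_1)+(1-\alpha)u(x_2)$ or $\operatorname{int}a(x)\supset\alpha a(x_1)+(1-\alpha)a(x_2)$.
- **A3:** $\max_\Omega u>u^*$.
- **A4:** $0\in\operatorname{int}a(\tilde x)$ for some $\tilde x$.

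Theorems 3.1 and 3.3 of [11] give the turnpike property and the bound $J_T^*\le u^*T+C$ under A1 and A4, together with either A2 and A3 or strict concavity of $u$. That paper also has the standing hypothesis that trajectories and stationary points stay away from $\partial\Omega$. We do not impose it, and our examples, like Example 3.4 of [11], do not satisfy it. Note that A4 implies (3), and that R implies A1.

## 3. Main results

**Theorem 3.1.** *Let Assumptions B and R hold, and suppose that*

$$\lim_{\delta\to0}v(\delta)\,|\log\delta|^q=0.\tag{6}$$

*Then the turnpike property holds.*

If only A1 is known, a stronger condition is required. It is still weaker than the existence of a price.

**Theorem 3.2.** *Let Assumption B hold, and suppose that*

$$\int_0^1v(\delta)^{1+1/q}\,\frac{d\delta}{\delta^2}<\infty.\tag{7}$$

*Then there is $C$ such that every arc on every interval $[0,T]$ satisfies*

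$$J(x(\cdot))+\kappa\int_0^T\|x(t)-x^*\|^qdt\le u^*T+C.\tag{8}$$

*In particular, A1 implies the turnpike property.*

For $q=2$ both conditions are exact. Call $m:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous, concave and strictly increasing, with $m(0)=0$.

**Theorem 3.3.** *Let $m$ be a modulus. In each of the cases below there is a problem (1), (2) in $\mathbb R^6$ with the stated behaviour and the following properties: $a$ is Lipschitz, $u=u(x)$ is a strongly concave quadratic polynomial, $v\le m$, and every point of $\Omega$ can be steered to $x^*$ in time $1$.*

*(a) Suppose $\limsup_{\delta\to0}m(\delta)\log^2\delta>0$. Then for every $x^0\in\operatorname{ri}\Omega$, along a sequence $T\to\infty$, optimal trajectories spend time at least $\sqrt{T/2}$ at distance at least $1/4$ from $x^*$. The same holds for the mapping $-a$ with $x^0=x^*$.*

*(b) Suppose $\int_0^1m(\delta)^{3/2}\delta^{-2}d\delta=\infty$. Then for some $x^0$ we have $J_T^*-u^*T\to\infty$, and the time that optimal trajectories spend at distance at least $1/2$ from $x^*$ tends to infinity.*

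Thus, for $q=2$, the bound $v\le m$ guarantees the turnpike property under R exactly when $m$ satisfies (6), and under A1 exactly when $m$ satisfies (7). This is a statement about classes of problems; an individual problem may have the property while violating (6). Part (b) with $m(\delta)=\sqrt\delta$ also shows that R1 cannot be extended to all boundary points of a general $\Omega$. We do not claim sharpness for $q>2$.

The next example is covered by Theorem 3.1 but is not dissipative.

**Example 3.4.** Let $z_+=\max(z,0)$ and
$$\Omega=\{(r,z):|z|\le1,\ z_+^3/3\le r\le1\},\qquad a(r,z)=[-1,-z_+^2]\times[-1,1],\qquad u=z-z^2-r^2.$$
Here $M=\Omega\cap\{z\le0\}$, $x^*=0$, $u^*=0$ and $v(\delta)\le\sqrt\delta$. To reach $x^*$ in time $2$, move $z$ to $0$ at unit speed with $\dot r=-z_+^2$, and then decrease $r$. So the turnpike property holds for every interior $x^0$.

With $\varepsilon=T^{-2/3}$, the arc $z\equiv\varepsilon$, $r=\varepsilon^2(T-t)+\varepsilon^3/3$ has value $(2/3+o(1))T^{1/3}$. By Lemma 4.2 below, $J_T^*$ grows at least this fast for every interior $x^0$. A storage function, that is, a function $S$ bounded below with $J(x(\cdot))-u^*T\le S(x(0))-S(x(T))$ along arcs, would keep $J_T^*$ bounded. So there is none.

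### 3.1. Subanalytic problems

**Theorem 3.5.** *Let $G$ and the graph of $u$ be subanalytic (for example, semialgebraic), and let Assumption R hold. The turnpike property holds in each of the following cases:*

*(i) Assumption B holds;*

*(ii) $u=u(x)$ is continuous and strictly concave;*

*(iii) $u=u(x)$ and $a$ are continuous, and A2 and A3 hold.*

## 4. Preliminary results

From now on we normalize $x^*=0$ and $u^*=0$. Assumption B holds throughout this section.

**Lemma 4.1.** *An arc on an interval of length $h$ has value at most $hv(D/h)$. For all $\xi\ge0$ and $\varepsilon>0$ there is $h_1$ such that every arc of length $h\ge h_1$ and value at least $-\xi$ satisfies $h^{-1}\int\|x(t)\|dt\le\varepsilon$.*

**Proof:** Let $\bar x,\bar y$ be the means of $x,\dot x$. Then $(\bar x,\bar y)\in G$ and $\|\bar y\|\le D/h$. Apply Assumption B at two times $t,s$, average over both, and use Jensen's inequality:
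$$\frac{J(x(\cdot))}h+\frac\kappa{h^2}\iint\|x(t)-x(s)\|^q\,dt\,ds\le u(\bar x,\bar y)\le v(D/h).$$
This gives the first claim. If $J\ge-\xi$ and $h\to\infty$, the second term on the left tends to $0$. Moreover, every limit point of $\bar x$ is stationary with utility at least $0$, so it equals $x^*=0$. The second claim follows. ∎

**Lemma 4.2.** *Suppose that every point of $\Omega$ can be steered to $0$ in time $\tau$, and let $x^0\in\operatorname{ri}\Omega$. Then $V_T(x^0)\ge\bar V_T-C$, with $C$ independent of $T$.*

**Proof:** We work in the linear span of $\Omega$, so that $\Omega$ has interior points. Truncating an arc, or prolonging it by steering to $0$ and resting there, gives

$$V_T(x)-\tau U\le V_{T+s}(x)\le V_T(x)+sU\qquad(s\ge0).\tag{9}$$

Let $\Omega_t$ be the set of endpoints of all arcs of length $t$. These sets are convex and decrease with $t$. Following the vertices of a simplex for a short time $t_1$ shows that $\Omega_{t_1}$ has interior points. Hence $\Omega_{t_1}\supset\theta_1\Omega+(1-\theta_1)y$ for some $\theta_1\in(0,1)$ and $y\in\Omega$. If $y(\cdot)$ is an arc starting at $y$, convexity gives $\Omega_{t+t_1}\supset\theta_1\Omega_t+(1-\theta_1)y(t)$. So every $\Omega_t$ has interior points.

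Choose a closed ball in $\operatorname{int}\Omega_\tau$, with centre $y_0$ and radius $\rho$. Let $\mathcal K$ be the union of this ball and $\{x^0\}$. Let $y_0$ be the endpoint of an arc of length $\tau$ starting at $y_1$. For some $\theta\in(0,1)$, every $x\in\mathcal K$ can be written as $\theta y_1+(1-\theta)x'$ with $x'\in\Omega$. Steering $x'$ to $0$, we see that $x$ can be steered to $\theta y_0$ in time $\tau$.

If $z\in\Omega$ and $\|z\|\le\theta\rho$, then $\theta y_0=(1-\theta)z+\theta y_2$ with $y_2\in\mathcal K$. By (9) and the concavity of $V_T$,
$$V_T(x)+2\tau U\ge V_T(\theta y_0)\ge(1-\theta)V_T(z)+\theta\inf_{\mathcal K}V_T\qquad(x\in\mathcal K).$$
Taking the infimum over $x$ gives $V_T(x^0)\ge V_T(z)-2\tau U/(1-\theta)$.

By Lemma 4.1 there is $h_1$ such that an arc of length at least $h_1$ that avoids $\{\|z\|<\theta\rho\}$ has negative value. So any arc collects at most $h_1U$ before it first enters $\{\|z\|\le\theta\rho\}$. Using (9) for the rest of the arc, we get $\bar V_T\le\sup_{\|z\|\le\theta\rho}V_T(z)+(h_1+\tau)U$. ∎

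The next lemma is where finite dimension is decisive. Let $\pi_j$ be the uniform probability on $\{0,\dots,2^j-1\}$, and write $\langle\phi,\psi\rangle=\sum_h\phi(h)\psi(h)$.

**Lemma 4.3.** *Given $r\in\mathbb N$, $\beta\ge1$ and $\eta>0$, there is $j_*$ with the following property. Let $I\ge j_0\ge j_*$, $H=2^{I+3}$ and $\phi:\{0,\dots,H\}\to[0,\infty)$. Put $\alpha_j=2^{-j}\langle\phi,\pi_j*\pi_j\rangle$. Suppose that*

1. *$\phi(h)\le\beta(h+1)$ for all $h$;*
2. *$\alpha_j\le(\eta/j)^q$ for $j_0\le j\le I+2$;*
3. *some matrix $(P(s,t))_{0\le s,t\le H}$ of rank at most $r$ satisfies $|\phi(s+t)-P(s,t)|\le\beta$ whenever $s+t\le H$.*

*Then $\sum_{j=j_0}^I\alpha_j^{1/q}\le C_q\,r\eta$, where $C_q$ depends only on $q$.*

**Proof:** Put $d_j=2\alpha_{j+1}-\alpha_j$. Then $|d_j|^{1/q}\le2\eta/j$. We show that the rank condition makes $d_j$ nearly constant, except on $r$ ranges of indices.

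Let $Z$ denote the shift of sequences by $2^j$. Since $\pi_{j+1}=\frac12(1+Z)\pi_j$ and $\pi_{j+2}=\frac14(1+Z+Z^2+Z^3)\pi_j$, we have
$$d_{j+1}-d_j=2^{-j}\langle\phi,Q(Z)(\pi_j*\pi_j)\rangle,\qquad Q(Z)=\frac12\Big(\frac{1+Z+Z^2+Z^3}4\Big)^2-\frac32\Big(\frac{1+Z}2\Big)^2+1.$$
As $Q(1)=Q'(1)=0$, we can write $Q=(1-Z)Q_1$ with $Q_1(1)=0$ and $\deg Q_1=5$. Put $\psi_j=(1-Z)\pi_j$ and $\chi_j=Q_1(Z)\pi_j$. Then
$$\langle\phi,\psi_j*\chi_j\rangle=2^j(d_{j+1}-d_j).$$

These two sequences are supported in $[0,2\cdot2^j)$ and $[0,6\cdot2^j)$, respectively. Each has sum zero, $\ell^1$-norm $O(1)$ and total variation $O(2^{-j})$. Hence $\|\psi_i*\chi_j\|_1=O(2^{-|i-j|})$. Condition 1 now gives
$$\langle\phi,\psi_i*\chi_j\rangle=O(\beta2^{\min(i,j)})\qquad(i,j\le I).$$

Call $j\in[j_0,I]$ *bad* if $|d_{j+1}-d_j|>2^{-j/8}$. Suppose there are $r+1$ bad indices, each at least twice the preceding one. For $i,j$ among them put
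$$N_{ij}=2^{-7(i+j)/16}\sum_{s,t}\psi_i(s)P(s,t)\chi_j(t).$$
This matrix has rank at most $r$. By condition 3, the double sum equals $\langle\phi,\psi_i*\chi_j\rangle+O(\beta)$. Thus $|N_{jj}|\ge1-O(\beta2^{-7j_0/8})$, while $N_{ij}=O(\beta2^{-5j_0/16})$ for $i\ne j$. For large $j_*$ the matrix is strictly diagonally dominant, hence invertible. This is a contradiction.

Therefore the bad indices are covered by at most $r$ intervals $[i,2i)$. Each contributes at most $2\eta$ to $\sum_{j=j_0}^I|d_j|^{1/q}$. The other indices form at most $r+1$ intervals. On such an interval, with last element $l$, we have $|d_j|\le|d_l|+O(2^{-j/8})$. Its contribution is at most $l\cdot2\eta/l$ plus a tail of a geometric series. So, for large $j_*$,
$$\sum_{j=j_0}^I|d_j|^{1/q}\le(4r+3)\eta.$$
Finally, $\alpha_{j+1}^{1/q}\le2^{-1/q}(\alpha_j^{1/q}+|d_j|^{1/q})$. Summing gives $(1-2^{-1/q})\sum_{j=j_0}^I\alpha_j^{1/q}\le(4r+4)\eta$. ∎

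### 4.1. Trajectories starting at the optimal stationary point

**Proposition 4.4.** *If (6) holds and $x^0=x^*$, then the turnpike property holds.*

**Proof:** Let $x(\cdot)$ be $\xi$-optimal, and put $x(t)=0$ for $t<0$. Delaying it by less than one unit of time and replacing $\xi$ by $\xi+U$, we may assume that $T=N$ is an integer. Put
$$g(h)=\xi+1+hv(D/h),\qquad g(0)=\xi+1.$$
This function is nondecreasing, $g(h)\le\beta_0(h+1)$ for some $\beta_0\ge1$, and $g(h)=o(h/\log^qh)$ by (6).

**1. Translates.** For real $h\ge0$, the function $\frac12(x(t)+x(t-h))$ is a trajectory. Comparing its value with that of $x(\cdot)$, and using Assumption B and Lemma 4.1, we get

$$\kappa\int_0^N\|x(t)-x(t-h)\|^qdt\le\xi+\frac12\int_{N-h}^Nu(x,\dot x)\,dt\le g(h).\tag{10}$$

In particular, the arc $x|_{[N-h,N]}$ has value at least $-2\xi$.

**2. Value losses.** View a trajectory as a sequence of $N$ arcs on $[0,1]$ with matching endpoints. Apply the minimax theorem [16] to the matching conditions and the initial condition. It gives vectors $p_0,\dots,p_{N-1}$ and $p_N=0$ such that
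$$\sum_{i=1}^N\mu_i\le J_N^*+1,\qquad\text{where }\ \mu_i=\max_\gamma\,[J(\gamma)+p_i\gamma(1)-p_{i-1}\gamma(0)]$$
and $\gamma$ runs over all arcs on $[0,1]$. No bound on these vectors is needed. The losses
$$\ell_i(\gamma)=\mu_i-J(\gamma)-p_i\gamma(1)+p_{i-1}\gamma(0)$$
are nonnegative. Applying this to the midpoint of two arcs gives $\ell_i(\gamma)+\ell_i(\gamma')\ge2\kappa\int_0^1\|\gamma-\gamma'\|^q$.

Let $\gamma_l$ be the piece of $x(\cdot)$ on $[l-1,l]$. For integers $0\le k\le N$ and $h\ge0$ define

$$\Phi_k(h)=\sum_{i=1}^k\ell_i(\gamma_{i-h})=\sum_{i=1}^k\mu_i-\int_{-\infty}^{k-h}u(x,\dot x)\,dt-p_k\,x(k-h).\tag{11}$$

Then $\Phi_k(h)$ is nondecreasing in $k$, and

$$0\le\Phi_k(h)\le\Phi_N(h)\le g(h),\qquad2\kappa\int_{-\infty}^k\|x(t)-x(t-h)\|^qdt\le\Phi_k(h)+\Phi_k(0).\tag{12}$$

**3. Long averages are small at every time.** Fix $\eta>0$. Choose $j_0\ge10$ so large that:

- $j_0\ge j_*$, where $j_*$ is given by Lemma 4.3 for $r=n+2$ and $\beta=4\beta_0$;
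- $2g(2^{j+1})\le2^j(\eta/j)^q$ for all $j\ge j_0$;
- $h^{-1}\int_{N-h}^N\|x\|\le\eta$ for all $h\ge2^{j_0}$.

The last requirement can be met by Step 1 and Lemma 4.1. The choice does not depend on $N$ or on $x(\cdot)$. In the rest of the proof, $C$ denotes constants depending only on $n,q,\kappa$.

Fix an integer $k\in[0,N]$ and put
$$\bar x_j=2^{-j}\int_{k-2^j}^kx(t)\,dt,\qquad\Delta(h)=\Big(\int_{-\infty}^k\|x(t)-x(t-h)\|^qdt\Big)^{1/q}.$$
We claim that $\|\bar x_{j_0}\|\le C\eta$.

Let $L$ be the least integer with $L\ge j_0$ and $2^L\ge N-k$. Since $[k-2^L,k]\subset[N-2^{L+1},N]$, we have $\|\bar x_L\|\le2\eta$. By Hölder's inequality and (10),

$$\|\bar x_{j+1}-\bar x_j\|\le2^{-j/q}\Delta(2^j)\le C\eta/j\qquad(j\ge j_0).\tag{13}$$

This proves the claim if $L<4j_0$. Otherwise put $I=\lfloor L/4\rfloor$ and $H=2^{I+3}$. By (13), the indices $I<j<L$ contribute at most $C\eta$. It remains to treat $j_0\le j\le I$.

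We have $H^3\le2^{L-1}<N-k$. The sum $\sum_{h=0}^H\Phi_i(h)$ is nondecreasing in $i$ and lies in $[0,4\beta_0H^2]$. Divide $[k,k+H^3]$ into $H^2$ intervals of length $H$. On one of them, say $[k',k'+H]$, this sum increases by at most $4\beta_0$. Define
$$\phi(h)=\Phi_{k'}(h)+\Phi_{k'}(0),\qquad P(s,t)=\Phi_{k'+s}(s+t)+\Phi_{k'}(0).$$
By (11), $P(s,t)$ is a function of $s$, plus a function of $t$, minus $p_{k'+s}\,x(k'-t)$. So $P$ has rank at most $n+2$. The choice of $k'$ gives condition 3 of Lemma 4.3, and $\phi\le2g$ gives conditions 1 and 2. Hence $\sum_{j=j_0}^I\alpha_j^{1/q}\le C\eta$.

Since $k\le k'$, (12) gives $2\kappa\Delta(h)^q\le\phi(h)$. Also $\Delta(2^j)\le\Delta(h)+\Delta(2^j-h)$ for $0\le h\le2^j$. Average this over the integers $h\in[2^{j-2},3\cdot2^{j-2}]$, where $(\pi_j*\pi_j)(h)\ge2^{-j-2}$. We obtain
$$\Delta(2^j)^q\le C\langle\phi,\pi_j*\pi_j\rangle=C2^j\alpha_j.$$
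The first inequality in (13) now gives $\sum_{j=j_0}^I\|\bar x_{j+1}-\bar x_j\|\le C\eta$. The claim is proved.

**4. Conclusion.** Put $h_0=2^{j_0}$ and $\bar x(t)=h_0^{-1}\int_{t-h_0}^tx$. Step 3 gives $\|\bar x(t)\|\le C\eta+D/h_0$ for all $t\in[0,N]$. Given $\varepsilon$, choose $\eta$ and then $j_0$ so that this is at most $\varepsilon/2$. By (10) and Jensen's inequality, $\int_0^N\|x-\bar x\|^q\le g(h_0)/\kappa$. Therefore
$$\operatorname{meas}\{t:\|x(t)\|\ge\varepsilon\}\le(2/\varepsilon)^q\,g(h_0)/\kappa.\qquad∎$$

## 5. Proof of Theorems

### 5.1. Proof of Theorem 3.1

Let $x(\cdot)$ be $\xi$-optimal. We may assume $T\ge\tau$.

*Case R3.* We have $J_T^*\ge V_{T-\tau}(0)-\tau U\ge V_{T+\tau}(0)-3\tau U$. Precede $x(\cdot)$ by an arc of length $\tau$ from $0$ to $x^0$. The result is $(\xi+4\tau U)$-optimal for the initial point $0$, and Proposition 4.4 applies.

*Case R1.* Prolong $x(\cdot)$ by steering $x(T)$ to $0$ in time $\tau$. By Lemma 4.2 and (9), the new arc has value at least $\bar V_{T+\tau}-\xi'$, with $\xi'$ independent of $T$. Now reverse time. The problem with mapping $-a$ and utility $u(x,-y)$ has the same $\kappa$, $q$, $v$ and $\bar V_T$. The reversed arc starts at $0$ and is $\xi'$-optimal for that problem. Proposition 4.4 applies again.

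*Case R2.* Consider the faces of $\Omega$ that contain $x^0$ and whose relative interior contains a point reachable from $x^0$, possibly in time zero. Let $F$ be one of largest dimension, and let $x^1\in\operatorname{ri}F$ be reachable.

We claim that no arc leaves $F$. Otherwise there is an arc $y(\cdot)$ with $y(0)\in F$ and $y(t)\notin F$ for all small $t>0$. Write $x^1=\theta y(0)+(1-\theta)y'$ with $y'\in F$ and $\theta\in(0,1)$, and take any arc $y'(\cdot)$ from $y'$. For small $t>0$, the reachable point $\theta y(t)+(1-\theta)y'(t)$ is outside $F$. Every defining inequality of $\Omega$ that is strict at $x^1$ is still strict at this point. So the smallest face containing it properly contains $F$, a contradiction.

We may therefore replace $\Omega$ by $F$; this keeps $x^*$ and does not increase $v$. Lemma 4.2 applied to $x^1$, together with (9), gives $J_T^*\ge\bar V_T-C$. We finish as in Case R1. ∎

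### 5.2. Proof of Theorem 3.2

The modulus $m(\delta)=v(\delta)+\delta$ also satisfies (7). For $j\ge0$ put $\delta_j=m^{-1}(2^{-j})$ and $\lambda_j=2^{-j}/\delta_j$. By concavity, $\delta_{j+1}\le\delta_j/2$ and $1\le\lambda_j\le\lambda_{j+1}$. Hence

$$\sum_{j\ge1}\lambda_j2^{-j/q}\le2\sum_{j\ge1}\int_{\delta_j}^{\delta_{j-1}}m(\delta)^{1+1/q}\frac{d\delta}{\delta^2}<\infty.\tag{14}$$

On $G$ we have $u\le m(\|y\|)\le2^{-j}+\lambda_j\|y\|$. By (5), $u+p_jy\le2^{-j}$ on $G$ for some $\|p_j\|\le\lambda_j$. Apply this at the midpoint of $(x,y)$ and $(0,0)$, and use Assumption B:
$$u(x,y)+p_jy\le2^{1-j}-2\kappa\|x\|^q.$$

Let $1/q+1/q'=1$, $t_0=0$ and $t_{j+1}=t_j+\lambda_{j+1}2^{j/q'}$. Let $p(t)$ be piecewise linear with $p(t_j)=p_j$, and let $e(t)=2^{1-j}$ on $[t_j,t_{j+1})$. Then

$$u(x,y)+p(t)y\le e(t)-2\kappa\|x\|^q\quad\text{on }G,\qquad\|\dot p(t)\|^{q'}\le2^{q'}e(t).$$

Moreover, $\int_0^\infty e<\infty$ by (14).

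Along an arc on $[0,T]$, use the first inequality with $t$ replaced by $\min(t,T-t)$, and integrate by parts. The boundary terms are at most $2\|p_0\|D$. By Young's inequality, $\|\dot p\|\,\|x\|\le\kappa\|x\|^q+Ce$. This proves (8). Under A1, a $\xi$-optimal trajectory then satisfies $\kappa\int_0^T\|x\|^q\le C+b+\xi$. ∎

### 5.3. Proof of Theorem 3.3(a)

The example is generated by a sequence of curves, one for each horizon. One coordinate of each curve rises from $0$ to $1$ and returns, along a logarithmic profile. We exhibit time-dependent prices which show that every nearly optimal arc follows this profile.

**1. The problem.** Choose $c_0>0$ and $T_1<T_2<\cdots$, with $T_1$ sufficiently large, such that
$$m(T_i^{-2})\ge c_0/\log^2T_i,\qquad\log T_{i+1}\ge T_i^3.$$
Constants in $O(\cdot)$ are independent of $i$. Put
$$\langle s\rangle=\max(1,|s|),\qquad B(s)=\langle s\rangle^{2/3},\qquad A(s)=s/B(s),$$
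and let $\chi$ be the indicator of $(-\infty,-1)$. For $T\in\{T_i\}$ and $s\in[-T,T]$ define
$$\eta=\frac{27}{\log^2T},\qquad\zeta=10\eta,\qquad w_T(s)=\frac{\log(T/\langle s\rangle)}{\log T},\qquad f(s)=\zeta-\zeta^2-w_T(s)^2,$$
$$k_1(s)=A(T)-A(s),\qquad k_2(s)=B(T)-B(s),\qquad k_3(s)=\int_s^T(f-3\eta-3\eta\chi).$$
Write points of $\mathbb R^6$ as $x=(w,z,b,c)$ with $c\in\mathbb R^3$, and velocities as $y=(y_w,y_z,y_b,y_c)$. With $k=(k_1,k_2,k_3)$, let
$$\Gamma_T(s)=\big(w_T(s),\ \zeta-(s+T)T^{-2},\ e^{-(s+T)},\ T^{-2}k(s)\big).$$

Let $\Omega$ be the closed convex hull of $0$ and all these curves. Let $G_0$ be the closed convex hull of $(0,0)$ and the *generators*
$$(\Gamma_T(s),\dot\Gamma_T(s)),\qquad(\Gamma_T(s),-\Gamma_T(s)),\qquad(0,-\Gamma_T(s))\qquad(s\ne\pm1).$$
We call $s+T$ the *age* of these generators. Each has $y_b=-e^{-(s+T)}\le-b$. Define
$$\Theta(x,y)=y_b+b+\tfrac12\operatorname{dist}((x,y),G_0),$$
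$$a(x)=\{y:\|y\|\le R_0,\ \Theta(x,y)\le0\}\quad(x\in\Omega),\qquad u(x)=z-\|x\|^2.$$

For large $R_0$, the graph $G$ is compact, convex and contains $G_0$. Also $\Theta(x,y^\circ)\le-1$ on $\Omega$, where $y^\circ$ has $y_b^\circ=-R_0$ and all other coordinates zero. Since $\Theta$ is convex and Lipschitz, taking convex combinations with $y^\circ$ shows that $a$ is Lipschitz. For $x\in\Omega$, the arc $(1-t)x$ reaches $0$ at time $1$.

All generators satisfy $y_z\le0$ and $z\le(270/c_0)\,m(-y_z)$. By concavity, so does every point of $G_0$. A point of $G$ with $\|y\|\le\delta$ lies within $2\delta$ of $G_0$, so it has $z\le Cm(\delta)$. Thus $x^*=0$, $u^*=0$ and $v\le Cm$. Dividing $u$ by $C$ gives $v\le m$ and does not change optimal trajectories. We continue with the undivided $u$.

**2. The prices.** Fix $T=T_i$. For $t,s\in[-T,T]$ put
$$p(t)=T^2(\eta B(t),\eta A(t),1),\qquad K(t,s)=\eta B(t)k_1(s)+\eta A(t)k_2(s)+k_3(s).$$
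So $K(t,s)=p(t)c$ at the point $\Gamma_T(s)$, and $\|p\|,\|\dot p\|\le T^3$.

We have $0\le k_1(s)\le T-s$, $\ 0\le T^{1/3}k_2(s)\le T-s$, and $|A'|,|B'|\le1$. The mean of $w_T^2$ over $[s,T]$ or over $[-T,s]$ is at most $4/\log^2T$. So the integrand of $k_3$ has mean at least $3\eta$ over these intervals. It follows that

$$K(t,s)\ge2\eta(T-s)\ge\partial_tK(t,s),\qquad K(t,s)\le K(t,-T)\ \text{ if }t\le0.\tag{15}$$

Put $E(t,s)=A'(t)B(s)+B'(t)A(s)$. Since $A(t)B(t)=t$, we have $E(t,t)=1$. Differentiation gives

$$f(s)+(\partial_t+\partial_s)K(t,s)=\Lambda(t)-\eta S(t,s),\tag{16}$$

where
$$\Lambda(t)=\eta\,[E(t,T)+1+3\chi(t)],\qquad S(t,s)=E(t,s)+E(s,t)-2+3\chi(t)-3\chi(s).$$

Let $\rho=(\langle s\rangle/\langle t\rangle)^{1/3}$. Then $E(t,s)\ge\frac13\rho^2-\frac23\rho$ in all cases. If $t,s$ are both greater than $1$ or both less than $-1$, then $E(t,s)=\frac13\rho^2+\frac23\rho$. Taking $s=T$ and using $\rho-1\ge\log\rho\ge0$, we get

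$$\Lambda(t)\ge w_T(t)^2+\tfrac23\eta\ge w_T(t)^2+\zeta^2.\tag{17}$$

Next, in terms of $\sigma=\rho+\rho^{-1}\ge2$, the quantity $E(t,s)+E(s,t)-2$ is always at least $\frac16(\sigma^2-4)-3$. It is at least $\frac16(\sigma^2-4)$ when $t,s$ are both greater than $1$ or both less than $-1$. Also
$$\tfrac\eta6(\sigma^2-4)\ge\tfrac{2\eta}3\log^2\rho\ge(w_T(t)-w_T(s))^2.$$
Put $\lambda=5\log T$, and let $\omega$ be $6\eta$ times the indicator of $[-1,1+\lambda]$. Considering separately $t<-1$, $t>1+\lambda$ and the remaining $t$, we obtain

$$\eta S(t,s)\ge(w_T(t)-w_T(s))^2-\omega(t)\qquad\text{whenever }s\ge t-\lambda.\tag{18}$$

**3. An inequality on $G_0$.** Let $t_0=-T+2\lambda$. For $t\in[t_0,T]$, $t\ne\pm1$, consider the affine function
$$F_t(x,y)=(1-2\zeta)z+\zeta^2-2w_T(t)w+w_T(t)^2+\dot p(t)c+p(t)y_c+y_z+T^{-1}e^{t+T}y_b.$$
We claim that

$$F_t\le\Lambda(t)+\omega(t)+1/T\qquad\text{on }G_0.\tag{19}$$

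At $(0,0)$ this is (17). It remains to check the generators. All of them have $w\ge0$, $y_z\le0$ and $y_b\le0$.

- If the age is at most $t+T-\lambda$, the last term of $F_t$ is at most $-T^4$, while the others are $O(T^3)$. This covers all earlier curves, because $2T_{i-1}\le\lambda$.
- On later curves, $z,c,y_c=O(T^{-5})$, and (19) follows from (17).
- At $(\Gamma_T(s),\dot\Gamma_T(s))$ with $s\ge t-\lambda$, we have $F_t\le f(s)+(w_T(t)-w_T(s))^2+(\partial_t+\partial_s)K(t,s)$. Now use (16) and (18).
- At $(\Gamma_T(s),-\Gamma_T(s))$ and $(0,-\Gamma_T(s))$, (15) gives $F_t\le\zeta^2+w_T(t)^2$. Now use (17).

**4. Nearly optimal arcs.** Let $x(\cdot)$ be any arc on $[-T,T]$, and put $d(t)=\operatorname{dist}((x,\dot x),G_0)$. From $\dot b\le-b-d/2$ and $0\le b\le1$ we get

$$b(t)\le e^{-(t+T)},\qquad\int_{-T}^Te^{t+T}d(t)\,dt\le2,\qquad-\frac1T\int_{t_0}^Te^{t+T}\dot b\,dt\le3.\tag{20}$$

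For $t\ge t_0$, the Lipschitz constant of $F_t$ is at most $e^{t+T}$. Hence (19) and (20) give $\int_{t_0}^TF_t(x,\dot x)\,dt\le\int_{t_0}^T\Lambda+O(1)$. The first four terms of $F_t$ sum to at least $u(x)+(w-w_T(t))^2$. Therefore

$$\int_{t_0}^T[u(x)+(w-w_T)^2]\,dt\le\int_{t_0}^T\Lambda+p(t_0)c(t_0)-p(T)c(T)+O(1).\tag{21}$$

On $\Omega$ we have
$$p(t_0)c\le K(t_0,-T)+1+e^{t_0+T}b,\qquad-p(T)c\le1+e^{2T}b.$$
Indeed, on $\Gamma_T$ this follows from (15). On later curves the left sides are $O(T^{-2})$. On earlier curves the terms with $b$ are at least $T^5$. So by (20), the boundary terms in (21) are at most $K(t_0,-T)+4$.

Taking $s=t$ in (16) gives $\int_{t_0}^T\Lambda=\int_{t_0}^Tf-K(t_0,t_0)$. Also $K(t_0,-T)-K(t_0,t_0)=O(\lambda)$, since $\partial_sK(t_0,s)$ is bounded on $[-T,t_0]$. Altogether,
$$J(x(\cdot))+\int_{t_0}^T(w-w_T)^2dt\le\int_{-T}^Tf+O(\log T).$$
On the other hand, $\Gamma_T$ is an arc of value at least $\int_{-T}^Tf-O(1)$.

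So every arc whose value is within $O(1)$ of $\bar V_{2T}$ satisfies $\int_{t_0}^T(w-w_T)^2=O(\log T)$. Since $w_T\ge1/2$ on $[-\sqrt T,\sqrt T]$, such an arc has $w\ge1/4$ on a set of measure at least $\sqrt T$ when $i$ is large.

By Lemma 4.2, this applies to the optimal trajectories of length $2T_i$ from any $x^0\in\operatorname{ri}\Omega$. It also applies to the best arcs ending at $0$, since the last unit of time of any arc can be used to reach $0$. Their time reversals are the optimal trajectories of $-a$ starting at $x^*$. ∎

### 5.4. Proof of Theorem 3.3(b)

Let $r(s)$ solve $\dot r=-m^{-1}(4r^2)$ with $4r(0)^2=m(1)$, and put $\bar z=4r^2$. The function $m^{-1}$ is convex and Lipschitz on $[0,m(1)]$, so $r$ stays positive and decreases to $0$. By a change of variable and Fubini's theorem,
$$\int_0^\infty\bar z\,ds=\frac14\int_0^{m(1)}\frac{\sqrt z\,dz}{m^{-1}(z)}\ge\frac16\int_0^1m(\delta)^{3/2}\frac{d\delta}{\delta^2}=\infty.$$
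Put $Z_T=\int_0^T\bar z$. Choose a Lipschitz function $\bar w:[0,\infty)\to[0,1]$ that equals $1$ on a set of infinite measure and satisfies $\int_0^T\bar w^2=o(Z_T)$.

The curve $\bar k(s)=e^{-s}(1,s,s^2)$ solves $\dot k=Lk$, where $Lk=(-k_0,\,k_0-k_1,\,2k_1-k_2)$. Let $\mathcal C$ be the closed convex hull of this curve. Put $\Gamma=(r,\bar z,\bar w,\bar k)$, and let $\Omega$ be the closed convex hull of $0$ and $\Gamma([0,\infty))$. For $x=(r,z,w,k)\in\Omega$ and large $R_0$, define
$$a(x)=[-R_0,-m^{-1}(z)]\times[-R_0,R_0]^2\times(Lk-\mathcal C),\qquad u(x)=z-\|x\|^2,\qquad x^0=\Gamma(0).$$

The mapping $a$ is Lipschitz with convex graph, and $x^*=0$, $u^*=0$, $v\le m$. The curve $\Gamma$ is an arc, and so is $t\mapsto(1-t)\Gamma(s+t)$ on $[0,1]$, for each $s$. The points that can be steered to $0$ in time $1$ form a closed convex set, so this set is $\Omega$.

Consider the linear form $\Pi_t(k)=t^2k_0-2tk_1+k_2$. We have $\Pi_t(\bar k(s))=e^{-s}(s-t)^2$, so $\Pi_t\ge0$ on $\mathcal C$. Along a trajectory, $\frac d{dt}\Pi_t(k(t))\le-\Pi_t(k(t))$ and $\Pi_0(k(0))=0$. Hence $\Pi_t(k(t))=0$ for all $t$.

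The set $\Omega$ lies in the convex hull of $\Gamma([0,\infty))$ and the segment $\{(0,0,w,0):0\le w\le1\}$. So $x(t)$ is a convex combination of $\Gamma(t)$, with some weight $\varphi(t)$, and a point of that segment. Thus $z=\varphi\bar z$ and $w\ge\varphi\bar w$. The weight $\varphi(t)=e^tk_0(t)$ is nonincreasing.

The trajectory $\Gamma$ has value $(3/4-o(1))Z_T$, so $J_T^*\to\infty$. A trajectory with $\varphi(t_1)\le1/2$ has value at most $Z_{t_1}+Z_T/2$. So for each fixed $t_1$ and all large $T$, optimal trajectories have $\varphi>1/2$ on $[0,t_1]$. Then $w\ge1/2$ at all times in $[0,t_1]$ where $\bar w=1$. Since $t_1$ is arbitrary, the assertion follows. ∎

### 5.5. Proof of Theorem 3.5

We use the Łojasiewicz inequality [1, Theorem 6.4]: if $f,g$ are continuous functions with subanalytic graphs on a compact set, and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^\nu\le C|f|$ for some $\nu,C>0$. Bounded subanalytic sets are stable under projections and Boolean operations, so $v$ is subanalytic on $[0,1]$.

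*(i)* The inequality gives $v(\delta)\le C\delta^\alpha$ for some $\alpha>0$. So (6) holds, and Theorem 3.1 applies.

*(ii)* The function $u(\frac{x+x'}2)-\frac12(u(x)+u(x'))$ vanishes only when $x=x'$. The inequality gives Assumption B for some $q$, and (i) applies.

*(iii)* For $p\ne0$ put $c(x)=\max_{y\in a(x)}py$, the support function used in [11]. It is continuous, concave and subanalytic. By A2, the function $u+c$ is strictly concave. Let $a(\Omega)$ be the convex set of all velocities.

Suppose first that $0\notin\operatorname{int}a(\Omega)$. Choose $p\ne0$ with $py\le0$ on $a(\Omega)$. Then $c\le0$ on $\Omega$ and $c=0$ on $M$. Along every arc,
$$-\|p\|D\le\int p\dot x\,dt\le\int c(x)\,dt\le0.$$
So $x^*$ is also the optimal stationary point for $u+c$. Every $\xi$-optimal trajectory for $u$ is $(\xi+\|p\|D)$-optimal for $u+c$. Now apply (ii) to $u+c$.

Suppose finally that $0\in\operatorname{int}a(\Omega)$. This is the classical case. The concave function $y\mapsto\max\{u(x):y\in a(x)\}$ has a supergradient at $0$, which gives a vector $p$ satisfying (3). By A3, $p\ne0$. Then $u+c\le0$, with equality only at $x^*$. Integrating $u(x)+p\dot x\le u(x)+c(x)$ along a $\xi$-optimal trajectory and using A1 gives the turnpike property. ∎
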